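# Worst-case efficiency of componentwise fractional programming with application to resource allocation

Claude

*Autonomous unpublished manuscript*

Keywords: fractional programming, componentwise programming, block coordinate ascent, iteration complexity, resource allocation.

Mjelde's componentwise algorithm for maximizing the ratio of a concave and a convex function contains the algorithms of Dinkelbach and Oettli. The question is considered whether its number of sweeps behaves like the sum or like the product of their iteration bounds. The gradients are assumed to be Lipschitz continuous; $\kappa$ is a normalized curvature, $L$ the logarithm of the ratio of the largest to the optimal denominator, and $\epsilon$ the relative error.

For a fixed number of components, $O((1+L)(1+\kappa/\epsilon)+\log(1/\epsilon))$ sweeps suffice. For $\kappa\le1$, $L\ge4$ and small $\epsilon/\kappa$, the order $\kappa L/\epsilon$ is attained with an affine denominator and either three components and a quadratic numerator, or two components and a piecewise quadratic numerator. For a quadratic numerator and an affine denominator, the bound falls to the sum $O(L+\kappa/\epsilon+\log(2/\epsilon))$ if there are two components, and in expectation if the components are drawn at random. For resource allocation problems of a fixed size the sum holds up to a logarithmic factor.

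## 1. Introduction

Mjelde (1983) studied the problem

$R$: Maximize
$$z=f(x)/g(x)$$
subject to
$$H_j(x_j)\le h_j,\quad x_j\ge0;\qquad j=1,\dots,J \tag{1}$$

Here $x_1,\dots,x_J$ are the rows of a $J\times K$ matrix $x$. The constraints (1) define non-empty compact convex sets $X_j$, whose product is $X$. The function $f$ is concave and $g$ is convex, with $f\ge0$ and $g>0$ on $X$. An optimal solution $\bar x$ is fixed, and its value $\bar z$ is assumed to be positive. Write $F_q=f-qg$, and let $R(q)$ be the problem of maximizing $F_q$ over $X$, with optimal value $v(q)$.

Starting from $x^0\in X$, Mjelde's algorithm repeats two steps for $n=1,2,\dots$

*Step 1.* Set
$$q_n=f(x^{n-1})/g(x^{n-1}) \tag{2}$$

*Step 2.* For $j\equiv n \pmod J$, obtain $x^n$ from $x^{n-1}$ by maximizing $F_{q_n}$ over $x_j\in X_j$, the other rows being fixed.

The iterations $(s-1)J+1,\dots,sJ$ form the $s$th *sweep*. Mjelde proved that $q_n\to\bar z$, without a rate. For $0<\epsilon<1$, let $N$ be the least number of sweeps after which the objective value is at least $(1-\epsilon)\bar z$.

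Throughout this paper $f$ is concave and $g$ is convex on the whole space, and their gradients have Lipschitz constants $\ell_f$ and $\ell_g$ with respect to some norm and its dual. With $D$ the diameter of $X$ in that norm, define
$$\kappa=\frac{(\ell_f+\bar z\ell_g)D^2}{f(\bar x)},\qquad L=\ln\frac{\max_X g}{g(\bar x)},\qquad S=4L+2\log_2\frac2\epsilon$$

For $J=1$ the method is that of Dinkelbach (1967). It needs $O(S)$ iterations by an argument of Radzik (1992), of which Aravkin *et al.* (2019) gave an inexact version. For $g\equiv1$ it is the method of Oettli (1974), which needs $O(1+\kappa/\epsilon)$ sweeps for fixed $J$; see Beck and Tetruashvili (2013) and Hong *et al.* (2017) for the Euclidean norm. Nesting one method in the other suggests the product of the two bounds. Since Mjelde's algorithm recalculates the weight after every component, it might be hoped to need only their sum.

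This question does not appear to have been treated. Günther, Orzan and Precup (2024) proved convergence of a two-component Dinkelbach method to partial optima. The closest rates are those of Boţ and Csetnek (2017), for a proximal-gradient method, and of Yuan (2023), for random coordinate steps. Both minimize a convex function over a concave one, which is equivalent to $R$ when $g$ is affine. Their error bounds are of order $1/n$, with constants that grow like $e^L$.

The following results are obtained.

(i) The dependence on $L$ is at most linear (Theorem 1).

(ii) The product $\kappa L/\epsilon$ is unavoidable when $\kappa\le1$, $L\ge4$ and $\epsilon/\kappa$ is small. This holds for affine $g$, with $J=3$ and quadratic $f$, and with $J=2$ and piecewise quadratic $f$ (Theorem 2).

(iii) For affine $g$ and quadratic $f$ the sum suffices if $J=2$, and for every $J$ if the rows are drawn at random (Theorem 3). The same proof replaces the term $e^L/\epsilon$ in Yuan's bound by $O(S)$ for affine $g$, with the diameter in place of the initial distance.

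(iv) For affine $g$ and simplex constraints, as in resource allocation, the sum suffices up to a logarithmic factor when $J$ and $K$ are fixed (Theorem 4).

## 2. An upper bound on the number of sweeps

Dividing $f$ by $f(\bar x)$ and $g$ by $g(\bar x)$ changes neither the iterates nor $\kappa$ and $L$. It is therefore assumed in the proofs that $f(\bar x)=g(\bar x)=\bar z=1$. The *gain* of iteration $n$ is
$$\gamma_n=F_{q_n}(x^n)=(q_{n+1}-q_n)\,g(x^n) \tag{3}$$
Since $F_{q_n}(x^{n-1})=0$, the gains are non-negative and $0\le q_1\le q_2\le\dots\le1$.

On $[0,1]$ the function $v$ is continuous and strictly decreasing, with $v(1)=0$ and $1-q\le v(q)\le e^L$. For $V=\epsilon,2\epsilon,4\epsilon,\dots$ consider the set of $q\in[0,1]$ with $V<v(q)\le2V$. If non-empty, it is an interval $[a,b)$ with $v(b)=V$, called *phase* $V$. Iteration $n$ belongs to this phase if $q_n\in[a,b)$. The iterations of a phase are consecutive, and every iteration with $q_n<1-\epsilon$ belongs to a phase.

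The first lemma is an integral form of Radzik's idea that either the value or the slope of $v$ must fall quickly.

**Lemma 1**

There are at most $S/2$ phases. There are numbers $L_V$, independent of the iterates, with
$$\sum_V L_V\le S,\qquad \sum_V L_V/V\le (L+4)/\epsilon \tag{4}$$
and the following property. For any feasible sequence $x^n$ whose weights (2) are non-decreasing, the total gain in phase $V$ is at most $2VL_V$.

*Proof*

A phase has $V<e^L$, so the number $p$ of phases satisfies $p\le\log_2(2e^L/\epsilon)\le S/2$. For $0\le q\le1$ let
$$G(q)=\max\{g(x):x\in X,\ F_q(x)\ge0\}$$
This function is non-increasing, with values in $[1,e^L]$. Put $L_V=2+\ln(G(a)/G(b))$. The phases are disjoint, so the logarithms have sum at most $L$. Since $2p+L\le S$ and $\sum1/V\le2/\epsilon$, eqn. (4) follows.

If $q\ge a$ and $F_q(x)\ge0$, then $(q-a)g(x)\le F_a(x)\le2V$. Hence
$$(q-a)\,G(q)\le2V \tag{5}$$
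and in particular $b-a\le2V/G(b)$. For $0<c'\le c$ one has
$$\int_0^{2V/c'}\min(c,\,2V/u)\,du=2V\bigl(1+\ln(c/c')\bigr) \tag{6}$$

Now $g(x^n)\le G(q)$ for all $q\le q_{n+1}$. By eqn. (3), the iterations with both $q_n$ and $q_{n+1}$ in $[a,b)$ gain at most $\int_a^bG(q)\,dq$. By eqns. (5) and (6) this is at most $2V(L_V-1)$. The phase has at most one further iteration, whose gain is at most $v(q_n)\le2V$, q.e.d.

Define
$$\lambda_n=\gamma_n+\langle\nabla F_{q_n}(x^n),\,x^{n-1}-x^n\rangle$$
Concavity and the optimality condition of Step 2 give $0\le\lambda_n\le\gamma_n$.

A convex function $\psi$ with an $\ell$-Lipschitz gradient on the whole space satisfies
$$\|\nabla\psi(u)-\nabla\psi(w)\|_*^2\le2\ell\,[\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle]$$
(Nesterov 2018, Theorem 2.1.5). For $\psi=-F_{q_n}$ this gives
$$D\,\|\nabla F_{q_n}(x^n)-\nabla F_{q_n}(x^{n-1})\|_*\le\sqrt{2\kappa\lambda_n} \tag{7}$$

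**Lemma 2**

Let $\Gamma$ and $\Lambda$ be the sums of $\gamma_n$ and $\lambda_n$ over a sweep, and let $q$ be the weight used in its last iteration. Then
$$v(q)\le\Gamma+\sqrt{2J\kappa\Lambda}+\sqrt{2J\kappa\Gamma}$$
The last term may be omitted if $g$ is affine.

*Proof*

Number the iterations $1,\dots,J$ and let $y\in X$. Let $\xi^j$ agree with $y-x^J$ in its first $j$ rows and vanish in the others. Then $x^j+\xi^j\in X$ and $\|\xi^j\|\le D$. Put $\sigma_j=\langle\nabla F_{q_j}(x^j),\xi^j\rangle$.

The optimality condition of Step 2 gives $\sigma_1\le0$. Together with eqn. (7) it also gives
$$\sigma_{j+1}\le\langle\nabla F_{q_{j+1}}(x^{j+1}),\xi^j\rangle\le\sigma_j-(q_{j+1}-q_j)\langle\nabla g(x^j),\xi^j\rangle+\sqrt{2\kappa\lambda_{j+1}} \tag{8}$$

For $0<t\le1$,
$$0<g(x^j+t\xi^j)\le g(x^j)+t\langle\nabla g(x^j),\xi^j\rangle+\kappa t^2/2$$
Since $0\le q_{j+1}-q_j\le1$, it follows that
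$$-(q_{j+1}-q_j)\langle\nabla g(x^j),\xi^j\rangle\le\inf_{0<t\le1}\Bigl(\frac{\gamma_j}t+\frac{\kappa t}2\Bigr)\le\gamma_j+\sqrt{2\kappa\gamma_j}$$
For affine $g$ the quadratic term is absent and the bound is $\gamma_j$.

Concavity gives $F_{q_J}(y)\le\gamma_J+\sigma_J$. Summation of eqn. (8) and the Cauchy–Schwarz inequality complete the proof, q.e.d.

**Theorem 1**

For every starting point,
$$N\le5S+64J(L+4)\,\kappa/\epsilon$$

*Proof*

Consider a sweep lying wholly in phase $V$. Lemma 2 and $\Lambda\le\Gamma$ give $V<\Gamma+\sqrt{8J\kappa\Gamma}$. Hence $\Gamma\ge V/2$ or $32J\kappa\Gamma\ge V^2$. By Lemma 1 there are at most $4L_V+64J\kappa L_V/V$ such sweeps.

Each of the first $N$ sweeps begins in a phase, and for each phase at most one sweep begins in it without lying wholly in it. The result follows from eqn. (4), q.e.d.

## 3. Problems attaining the product

**Theorem 2**

There is an absolute constant $c>0$ with the following property. Let $0<\kappa_0\le1$, $L_0\ge4$ and $0<\epsilon\le c\kappa_0$. Each of the classes

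(a) $J=3$, $f$ quadratic;

(b) $J=2$, $f$ piecewise quadratic, $K\le L_0$;

contains a problem $R$ with $\kappa\le\kappa_0$ and $L\le L_0$ for which, from a suitable starting point,
$$N\ge c\,\kappa_0L_0/\epsilon$$
In both problems $g$ is affine and the constraints are $\sum_kx_{jk}\le1$, $x\ge0$. From the same starting point Dinkelbach's algorithm is optimal after one iteration.

*Proof*

*A reduction.* Let $\phi\ge0$ be convex with $\phi(0)=0$, and let its gradient have a Lipschitz constant $\ell_\phi$ with $\ell_\phi D^2\le152$. Let $g$ be affine, with $g(0)=1$ and $g\ge1$ on $X$. For $0<\eta\le1$ and $\theta=\kappa_0/152$ put
$$f=(1-\theta\eta)\,g+\theta(\eta-\phi)$$
On $X$ one has $\phi\le76$, and hence $f\ge1/2$. Furthermore
$$f/g=1-\theta\eta+\theta(\eta-\phi)/g \tag{9}$$
so $\bar x=0$ is optimal, $f(\bar x)=\bar z=1$ and $\kappa\le\kappa_0$. Iteration $n$ minimizes, over its row, the function
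$$\phi+\delta_ng,\qquad\text{where }\ \delta_n=\frac{\eta-\phi(x^{n-1})}{g(x^{n-1})} \tag{10}$$
In both constructions $\delta_1>0$. Every solution of $R(q_1)$ then has $\phi=0$ and $g=1$, which proves the statement on Dinkelbach's algorithm.

For every integer $T$ above an absolute constant, data will be given such that

- $\eta\ge c'/T$ and $\max_Xg\le e^{L_0}$;
- $g(x^n)\ge2$ throughout at least the first $c'TL_0$ sweeps,

where $c'>0$ is absolute. By eqn. (9) the error during these sweeps is at least $\theta\eta/2$. For $T=\lfloor c'\theta/(4\epsilon)\rfloor$ this exceeds $\epsilon$. If $c$ is small, this $T$ is admissible and is at least $c'\theta/(8\epsilon)$, and the theorem follows.

*Construction (a).* Denote the variables by $t_m$, $m=-2,\dots,3K-3$, where $t_m$ belongs to row $j$ if $m\equiv j\pmod 3$. Define
$$\omega=e^{2\pi i/3},\qquad W(s)=e^{-s^2/2-is/2},\qquad\rho(m)=\operatorname{Re}[\omega^mW(m/T)]$$
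Then $\rho(m)=E\cos(mZ)$, where $Z$ is normal with mean $2\pi/3-1/(2T)$ and variance $T^{-2}$. Consequently
$$\phi=\tfrac12\sum_{m,m'}\rho(m-m')\,t_mt_{m'}=\tfrac12E\Bigl|\sum_mt_me^{imZ}\Bigr|^2$$
is strictly convex. In the norm $\sum|t_m|$ one has $\ell_\phi\le1$ and $D\le6$.

For $0\le n\le3K-3$ let $u^n$ be the point with $t_{n-2}=t_{n-1}=t_n=1$ and all other variables zero. The costs will be chosen so that $x^n=u^n$. The value $\phi_0=\phi(u^n)$ is independent of $n$, and it tends to zero as $T\to\infty$ because $1+\omega+\omega^2=0$. For $m\equiv n\pmod 3$,
$$\frac{\partial\phi}{\partial t_m}(u^n)=\frac1T\,Y\Bigl(\frac{m-n}T\Bigr) \tag{11}$$
where
$$Y(s)=T\operatorname{Re}\bigl[W(s)+\omega W(s+1/T)+\omega^2W(s+2/T)\bigr]$$

Every derivative of $W$ is bounded. Hence, as $T\to\infty$, the function $Y$ converges uniformly on the real line, together with its first two derivatives, to
$$Y_\infty(s)=\operatorname{Re}[(\omega+2\omega^2)W'(s)]=\sqrt3\,e^{-s^2/2}\Bigl[s\cos\Bigl(\frac\pi6-\frac s2\Bigr)-\frac12\sin\Bigl(\frac\pi6-\frac s2\Bigr)\Bigr]$$
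Here $Y_\infty(0)=-\sqrt3/4$ and $Y_\infty'(0)=15/8$. For $0\le s\le3$ the cosine is at least $1/2$ and the sine at most $1/2$, so
$$Y_\infty(s)-Y_\infty(0)\ge\tfrac{\sqrt3}2e^{-9/2}s$$
For $s\ge3$ one has $|Y_\infty(s)|\le\sqrt3(s+\frac12)e^{-s^2/2}<0.1$. There are therefore absolute constants $c_1,C_1>0$ such that, for all large $T$,
$$Y(0)\le-c_1,\qquad1\le Y'(0)\le2,\qquad|Y''|\le C_1$$
$$Y(s)-Y(0)\ge c_1\min(s,1)\quad\text{for }s\ge0$$

Put $\mu=\max(2/c_1,\ C_1e^{2/c_1})$, $P=Y'(0)/\mu$ and $\chi(s)=Y(s)+Pe^{-\mu s}$. It is claimed that
$$\chi(0)\le0\qquad\text{and}\qquad\chi(s)\ge\chi(0)\ \text{ for all real }s \tag{12}$$
First, $\chi(0)\le-c_1+2/\mu\le0$. Let $s_1=2/(c_1\mu)\le1$. For $s\le s_1$ one has $\chi''(s)\ge\mu e^{-\mu s}-C_1\ge0$, and $\chi'(0)=0$ then gives $\chi(s)\ge\chi(0)$. For $s\ge s_1$ one has $\chi(s)-\chi(0)\ge c_1s_1-P\ge0$. This proves eqn. (12).

Now define
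$$K=\Bigl\lfloor\frac{T(L_0-\ln3)}{3\mu}\Bigr\rfloor,\qquad M_m=e^{\mu(3K-3-m)/T},\qquad g=1+\sum_m\bigl(M_m-\tfrac13\bigr)t_m$$
$$\eta=\phi_0+\frac PT\bigl(e^{\mu/T}+e^{2\mu/T}+e^{3\mu/T}\bigr) \tag{13}$$
Then $1\le g\le3M_{-2}\le e^{L_0}$ on $X$, and $3/(\mu T)\le\eta\le1$ for large $T$. Also $g(u^n)=M_{n-2}+M_{n-1}+M_n\ge3$.

Take $x^0=u^0$, and suppose that $x^{n-1}=u^{n-1}$ with $n\le3K-3$. Equations (10) and (13) give $\delta_nM_n=P/T$. The point $u^n$ differs from $u^{n-1}$ only in the row being optimized. By eqn. (11), the partial derivatives of $\phi+\delta_ng$ at $u^n$ in this row are
$$\frac1T\,\chi\Bigl(\frac{m-n}T\Bigr)-\frac{\delta_n}3$$
By eqn. (12) the derivative for $m=n$ is minimal and negative. Thus $u^n$ satisfies the Kuhn–Tucker conditions of Step 2, and strict convexity forces $x^n=u^n$. Hence $g\ge3$ during the first $K-1$ sweeps, as required.

*Construction (b).* Let $K=\lfloor L_0/\ln7\rfloor\ge2$. Put $\xi_k=x_{1k}-x_{2k}$ and $\xi_0=0$. Let $w_k=\max(0,-2\xi_k-\xi_{k+1})$ for $0\le k<K$, and $w_K=0$. Define
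$$\phi=\tfrac12\sum_{k=1}^K\xi_k^2+\sum_{k=0}^{K-1}w_k^2,\qquad M_k=7^{K+1-k},\qquad g=1+\sum_{k=1}^K(M_k-1)x_{1k}$$
The function $\phi$ is convex, and strictly convex in each row. In the Euclidean norm $\ell_\phi\le2(1+2\cdot9)=38$ and $D^2\le4$. Also $1\le g\le7^K\le e^{L_0}$ on $X$, and
$$\partial\phi/\partial x_{1k}=\xi_k-4w_k-2w_{k-1}$$

Let $e_i$ denote the unit vectors. Suppose that a sweep begins with both rows equal to $(1-\tau)e_i+\tau e_{i+1}$. Then $\phi=0$ and $g=(7-6\tau)M_{i+1}$, so that
$$s:=\delta_nM_{i+1}=\eta/(7-6\tau)$$
Assume that $\tau+s\le1$, and replace $\tau$ by $\tau+s$ in the first row. Then $\xi=s(e_{i+1}-e_i)$, $w_{i-1}=w_i=s$, and the other $w_k$ vanish. The derivatives $\partial\phi/\partial x_{1k}$ are $-4s$, $-7s$ and $-s$ for $k=i-1$, $i$ and $i+1$, and zero otherwise. The corresponding values of $\delta_nM_k$ are $49s$, $7s$ and $s$.

The derivatives of $\phi+\delta_ng$ therefore equal $-\delta_n$ for $k=i,i+1$, and are larger for all other $k$. The point considered is thus the unique solution of Step 2. The next iteration makes $x_2=x_1$, since $g$ does not depend on $x_2$.

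Consider the recursion
$$\tau_0=0,\qquad\tau_{r+1}=\tau_r+\frac{\eta}{7-6\min(\tau_r,1)}$$
The value $\tau_T$ is continuous in $\eta$. It is at most $1$ for $\eta=1/T$ and at least $1$ for $\eta=7/T$. Choose $\eta\in[1/T,7/T]$ with $\tau_T=1$. Exactly $T$ sweeps then carry both rows from $e_i$ to $e_{i+1}$. If both rows start at $e_1$, then $g\ge7$ during the first $(K-1)T$ sweeps, q.e.d.

Construction (a) extends to $J>3$ by adding rows, with very small $h_j$, on which $f$ and $g$ do not depend. Thus for each fixed $J\ge2$, in the range of Theorem 2, the bound of Theorem 1 has the correct order apart from its additive term $\log(1/\epsilon)$.

Slow rotation of cyclic iterates also underlies the lower bound of Sun and Ye (2021) for non-fractional problems, where the loss grows with the number of components. Here three components suffice, because the growing weight keeps the motion from dying out.

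## 4. Cases in which the sum suffices

In this section $g$ is affine, $|\cdot|$ is the Euclidean norm, and rows are treated as column vectors. Let $A_1,\dots,A_J$ be matrices such that
$$f(x+\xi)\ge f(x)+\langle\nabla f(x),\xi\rangle-\tfrac12|A_j\xi_j|^2 \tag{14}$$
whenever $\xi$ vanishes outside row $j$. Large multiples of the identity always qualify. Define
$$d(x,y)=\tfrac12\sum_j|A_j(x_j-y_j)|^2,\qquad\kappa'=2\max_{x,y\in X}d(x,y)/f(\bar x)$$

The *randomized algorithm* draws $j$ uniformly and independently in each iteration. In Step 2 it replaces $f$ by the right side of eqn. (14), taken at $x=x^{n-1}$. A sweep still means $J$ iterations. With one variable in each row this is the parametric method of Yuan (2023).

A concave quadratic $f$ is an affine function minus $\frac12|\sum_jA_jx_j|^2$, for suitable $A_j$. With these matrices eqn. (14) is an equality, so the randomized algorithm is Mjelde's algorithm in random order. Moreover $|A_j(x_j-y_j)|^2\le\ell_fD^2$ for $x,y\in X$, so $\kappa'\le J\kappa$.

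**Theorem 3**

Let $g$ be affine.

(a) If $J=2$ and $f$ is quadratic, Mjelde's algorithm has $N\le3S+\kappa/\epsilon$.

(b) For every $J$, the randomized algorithm has $EN\le3S+\kappa'/\epsilon$.

*Proof*

Distance inequalities that are known for a fixed weight are combined with Lemma 1. See Chambolle and Pock (2015) for two components, and Lu and Xiao (2015) for random order.

For a phase $V=v(b)$ let $y$ solve $R(b)$. Then $F_{q_n}(y)\ge V$ throughout the phase. Write $d_n=d(x^n,y)\in[0,\kappa'/2]$.

(a) Let $n\ge2$, and suppose by symmetry that iteration $n$ treats row 1. Put
$$u=A_1(x_1^{n-1}-y_1),\qquad u'=A_1(x_1^n-y_1),\qquad w=A_2(x_2^{n-1}-y_2)$$
Since $f$ is quadratic,
$$F_{q_n}(y)=\gamma_n+\langle\nabla F_{q_n}(x^n),y-x^n\rangle-\tfrac12|u'+w|^2$$
Row 1 contributes at most zero to the inner product. The gradient in row 2 is
$$\nabla_2F_{q_{n-1}}(x^{n-1})-(q_n-q_{n-1})\nabla_2g-A_2^T(u'-u)$$
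Multiply by $y_2-x_2^{n-1}$. The first term gives at most zero, by optimality in iteration $n-1$. The second gives $(q_n-q_{n-1})[g(x^{n-1})-g(x_1^{n-1},y_2)]\le\gamma_{n-1}$. The third gives $\langle u'-u,w\rangle$, and
$$\langle u'-u,w\rangle-\tfrac12|u'+w|^2=\tfrac12|u|^2-\tfrac12|u'|^2-\tfrac12|u+w|^2$$
Hence, within the phase,
$$V\le\gamma_{n-1}+\gamma_n+d_{n-1}-d_n$$

Sum over all iterations of the phase except the first. By Lemma 1 and $\kappa'\le2\kappa$, the phase has at most $1+4L_V+\kappa/V$ iterations. All phases together have at most $4.5S+2\kappa/\epsilon$. Halving, rounding up and using $S\ge2$ proves (a).

(b) Let $x=x^{n-1}$ and $F=F_{q_n}$. If row $j$ is drawn, its increment $\xi$ maximizes
$$m(\xi)=\langle\nabla_jF(x),\xi\rangle-\tfrac12|A_j\xi|^2$$
over $X_j-x_j$. By eqn. (14), $\gamma_n\ge m(\xi)\ge0$, so Lemma 1 applies. The optimality of $\xi$ gives
$$m(\xi)\ge m(y_j-x_j)+\tfrac12|A_j(y_j-x_j-\xi)|^2$$
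and therefore
$$\gamma_n+d_{n-1}-d_n\ge\langle\nabla_jF(x),y_j-x_j\rangle$$
By concavity and $F(x)=0$, the mean of the right side over $j$ is at least $F(y)/J$.

Whether iteration $n$ belongs to the phase is known before $j$ is drawn. Multiply by the indicator of this event, take expectations and sum over any finite initial range of $n$. The terms $d_{n-1}-d_n$ telescope, and the gains total at most $2VL_V$. The expected length of the phase is thus at most $J(2L_V+\kappa'/(2V))$. By eqn. (4), $EN\le1+2S+\kappa'/\epsilon$, q.e.d.

For example, take the problem of Theorem 2(a) with $\kappa_0=1$ and $L_0=1/\epsilon$. The cyclic order needs at least $c/\epsilon^2$ sweeps, whereas the random order needs $O(1/\epsilon)$ in expectation.

## 5. Application to resource allocation

The application given by Mjelde (1983) is

$RA$: Maximize
$$z=\sum_{k=1}^Kr_k\Bigl(\sum_{j=1}^J\alpha_{jk}x_{jk}\Bigr)\Big/\Bigl(\beta_0+\sum_{j,k}\beta_{jk}x_{jk}\Bigr)$$
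subject to
$$\sum_{k=1}^Kx_{jk}\le h_j,\quad x_j\ge0;\qquad j=1,\dots,J \tag{15}$$

The returns $r_k$ are non-negative, increasing and concave; $\alpha_{jk},\beta_{jk}\ge0$ and $\beta_0,h_j>0$. Suppose that $r_k'$ has a Lipschitz constant $\ell_k$ on the feasible range, as it does for the four return functions of Luss and Gupta (1975) listed by Mjelde. Continue $r_k$ along its tangents outside this range. The norm $\sum|x_{jk}|/h_j$ then gives
$$\kappa\le4J^2\max_{j,k}\ell_k(\alpha_{jk}h_j)^2/f(\bar x)$$

The next theorem shows that, for a given numbers of resources and activities, the range of the costs enters only additively.

**Theorem 4**

If $g$ is affine and the constraints are (15), in particular for $RA$, then
$$N\le5S+96J^2K\,\frac\kappa\epsilon\Bigl[1+\ln\Bigl(1+\frac\kappa\epsilon\Bigr)\Bigr]$$

*Proof*

Let $t_{jk}(x)$, $k=0,\dots,K$, be the barycentric coordinates of $x_j$ in the simplex $X_j$. Every affine function is its minimum over $X$ plus a non-negative combination of the $t_{jk}$. In particular $g=g_{\min}+\sum c_{jk}t_{jk}$ with $c_{jk}\ge0$.

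Fix a phase $V$, with interval $[a,b)$, and let $y$ solve $R(b)$. Put
$$\phi(x)=f(y)+\langle\nabla f(y),x-y\rangle-f(x)$$
so that $0\le\phi\le\kappa/2$ on $X$. The function $F_a+\phi$ is affine, with maximum $m\le2V+\kappa/2$. Write it as $m-\sum p^0_{jk}t_{jk}$ with $p^0_{jk}\ge0$. For $q\in[a,b)$ define
$$p_{jk}(q)=p^0_{jk}+(q-a)c_{jk},\qquad\Phi_q=\phi+\sum p_{jk}(q)t_{jk}=m-(q-a)g_{\min}-F_q$$
Iteration $n$ of the phase minimizes $\Phi_{q_n}$ over its row. Since $\phi(y)=0$ and $F_q(y)\ge V$,
$$\sum p_{jk}(q)\,t_{jk}(y)\le V+\kappa/2 \tag{16}$$

Let $U=2V+2\kappa$, and obtain $\Psi_q$ from $\Phi_q$ by replacing each $p_{jk}(q)$ with $\min(p_{jk}(q),U)$. This does not affect the optimality conditions, as is now shown. For $x\in X$, let $\pi_{jk}$ be the inner product of $\nabla_j\phi(x)$ with vertex $k$ of $X_j$. Row $j$ is optimal for $\Phi_q$ exactly when $t_{jk}>0$ only for indices $k$ minimizing $p_{jk}(q)+\pi_{jk}$. Since $\nabla\phi(y)=0$, one has $|\pi_{jk}-\pi_{jk'}|\le\kappa$. Averaging with the weights $t_{jk'}(y)$ and using eqn. (16) gives
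$$\min_{k'}\bigl(p_{jk'}(q)+\pi_{jk'}\bigr)<U+\pi_{jk}\qquad\text{for every }k$$
Thus $\Phi_q$ and $\Psi_q$ have the same minimizing indices, and these have $p_{jk}(q)<U$.

It follows that $x^n$ minimizes $\Psi_{q_n}$ over its row. As $\Psi_{q_n}+F_{q_n}$ is affine, this gives
$$\lambda_n\le\Psi_{q_n}(x^{n-1})-\Psi_{q_n}(x^n) \tag{17}$$
It also follows that a minimizer of $\Phi_q$ over $X$ minimizes $\Psi_q$, with the same value. This common minimum is non-decreasing in $q$.

Let $n_1,\dots,n_2$ be the iterations of the phase. Then
$$\Psi_{q_{n_1}}(x^{n_1-1})\le\Phi_{q_{n_1}}(x^{n_1-1})=\min_X\Phi_{q_{n_1}}+v(q_{n_1})\le\Psi_{q_{n_2}}(x^{n_2})+2V$$
and summation of eqn. (17) gives
$$\sum_{n=n_1}^{n_2}\lambda_n\le2V+\sum_{n=n_1}^{n_2-1}\bigl[\Psi_{q_{n+1}}(x^n)-\Psi_{q_n}(x^n)\bigr] \tag{18}$$

Consider a pair $(j,k)$ with $c_{jk}>0$. Its coefficient in $\Psi_q$ grows at a rate of at most $c_{jk}$, and only while $q-a\le U/c_{jk}$. For $a<q\le q_{n+1}$, eqn. (5) gives
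$$c_{jk}t_{jk}(x^n)\le\min\bigl(c_{jk},\,g(x^n)\bigr)\le\min\bigl(c_{jk},\,2V/(q-a)\bigr)$$
By eqn. (6), the pair contributes at most $2V[1+\ln(U/2V)]$ to the last sum in eqn. (18). With $B=1+\ln(1+\kappa/\epsilon)$ it follows that
$$\sum_{n=n_1}^{n_2}\lambda_n\le2V+2VJ(K+1)B\le6VJKB$$

By the affine case of Lemma 2, a sweep lying wholly in the phase has $\Gamma\ge V/2$ or $8J\kappa\Lambda\ge V^2$. There are at most $4L_V$ sweeps of the first kind and at most $48J^2KB\kappa/V$ of the second. Summation over the phases, as in Theorem 1, gives the result, q.e.d.

Theorem 2(b) shows that for general $f$ the factor $K$ in Theorem 4 cannot be omitted. For $RA$ with quadratic returns, Theorem 3 removes both this factor and the logarithm, provided that there are two resources or that the resources are drawn at random.

## 6. Concluding remarks

The product in Theorem 2(a) is not caused by taking only one Dinkelbach step in each component. Replace the exponents $\mu/T,2\mu/T,3\mu/T$ in eqn. (13) by $0,\mu/T,2\mu/T$. The same calculation shows that $u^n$ uniquely maximizes $F_q$ over its row for $q=f(u^n)/g(u^n)$. It is then the unique maximizer of $f/g$ over that row, so cyclic exact maximization of the ratio obeys the same lower bound.

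Mjelde's problem with $M$ planning periods is of type $R$ with $JM$ rows. Theorems 1, 3(b) and 4 apply to it under their respective assumptions, with $JM$ in place of $J$.

The dependence of the upper bounds on $J$ has not been shown to be the best possible. The problems of Theorem 2 are not of type $RA$, and it remains open whether the factor $K$ in Theorem 4 can be removed for $RA$ with general returns.
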